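# Group Leakage Caps the Loss Discrepancy Induced by Gaussian Feature Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding the same noise to everyone's features can make a regression model underestimate one group and overestimate another. Khani and Liang computed this loss discrepancy for linear regression. We ask how large it can be for the Bayes-optimal predictor when nothing is assumed about the groups' distributions. For linear targets and Gaussian noise, we answer exactly in terms of the *leakage* $I$, the mutual information between the group and the observation. For two groups of given sizes, we determine every attainable pair of leakage and residual discrepancy. In every dimension, the extreme case is two point masses. For arbitrarily many groups, the mean squared group residual is at most $\rho(1-\rho)$ times the noise variance, where $\rho=\max\{1/2,e^{-2I}\}$, and this is sharp for every $I$. Both bounds fail for linear regression, and both can fail for non-Gaussian noise.

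## 1 Introduction

A model can treat groups unequally even when its training data is unlimited and measured equally well for all of them. Khani and Liang (2020) traced one such effect to feature noise. If the target is linear in latent features $z$ and only $z+u$ is observed, least squares shrinks predictions toward the population mean. Groups with different means then have different average residuals.

How much of this discrepancy would survive a perfect learner? The best predictor of a linear target from noisy features is usually nonlinear. The formula for linear regression therefore mixes the effect of the noise with that of the model class. For the Bayes-optimal predictor, the discrepancy depends on the full distributions of the groups, so no formula in means and variances is available.

We show that its range can still be computed exactly. Let $\tau$ be the standard deviation of the Gaussian noise in the direction of the target. Let $I$ be the mutual information between the group and the observation.

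Our first result concerns two groups. Among all populations with given group sizes and a given $I$, two point masses have the largest discrepancy in residuals (Proposition 1). The worst case over all $I$ is about $0.93\tau$ for equal groups. For a group of size $\pi\to0$, it is
$$\tau\Big(\sqrt{2\log(1/\pi)}-\sqrt{\log\log(1/\pi)}+o(1)\Big),$$
whereas linear regression can reach about $\tau/(2\sqrt\pi)$.

Our second result allows any number of groups of any sizes (Proposition 2). Standard arguments bound the mean squared group residual by $\tau^2\min\{2I,1/4\}$. We find the exact curve. It lies strictly below that bound for $0<I<\frac12\log2$, and it reaches $\tau^2/4$ at exactly half a bit of leakage.

We also describe how the discrepancy changes when one group's mean shifts (Proposition 3).

## 2 Setup

An individual has a group $g$, latent features $z\in\mathbb R^d$ with $\mathbb E\|z\|^2<\infty$, and target $y=\beta^\top z+\alpha$. We observe
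$$x=[z+u,\;w],\qquad u\sim\mathcal N(0,\Sigma_u).$$
Here $w$ holds any further attributes, and $u$ is independent of $(z,g,w)$. The joint law of $(z,g,w)$ is arbitrary, on standard Borel spaces, and we call it a *population*.

A constant $w$ gives Khani and Liang's observation function $o_{-\mathrm g}$, and $w=g$ gives their $o_{+\mathrm g}$. A proxy for the group, such as a postal code, lies between the two.

We assume $\tau^2=\beta^\top\Sigma_u\beta>0$. Unless stated otherwise, the predictor is $\hat y=\mathbb E[y\mid x]$. Logarithms are natural, and $\phi$ is the standard normal density.

### 2.1 Loss Discrepancy and Leakage

**Definition 1 (Statistical loss discrepancy; Khani and Liang, 2020).** For $g\in\{0,1\}$ and a loss $\ell$,
$$\mathrm{SLD}(\ell)=\big|\mathbb E[\ell\mid g=1]-\mathbb E[\ell\mid g=0]\big|.$$

We mainly study the residual $\ell_{\rm res}=y-\hat y$, and we also treat $\ell_{\rm sq}=(y-\hat y)^2$.

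**Definition 2 (Group residual and leakage).** For any group variable, the group residual is $b(g)=\mathbb E[y-\hat y\mid g]$. The leakage is $I=I(g;x)$.

For two groups, write $\pi_j=\mathbb P[g=j]>0$. Since $\mathbb E\,b(g)=0$, we have $\mathbb E\,b(g)^2=\pi_0\pi_1\,\mathrm{SLD}(\ell_{\rm res})^2$. Thus $\mathbb E\,b(g)^2$ extends the residual discrepancy to many groups.

## 3 Feature Noise Background

For linear regression under $o_{-\mathrm g}$, Khani and Liang prove
$$\mathrm{SLD}(\ell_{\rm res})=|(\Lambda\beta)^\top\Delta\mu_z|,\qquad \Lambda=(\Sigma_z+\Sigma_u)^{-1}\Sigma_u,$$
where $\Delta\mu_z$ is the difference of the group means. Two standard arguments give bounds beyond linear models.

**A projection bound.** Let $n=\beta^\top u$. For both linear regression and the Bayes-optimal predictor, the residual is $\hat n-n$, where $\hat n$ is the orthogonal projection of $n$ onto the model class. Since $\mathbb E[n\mid g]=0$, we have $b(g)=\mathbb E[\hat n-n/2\mid g]$. Hence
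$$\mathbb E\,b(g)^2\le\mathbb E(\hat n-n/2)^2=\tau^2/4.\tag{1}$$

**An information bound.** By Jensen's inequality, $\mathbb E[n\mid x]$ is $\tau$-sub-Gaussian. The Donsker–Varadhan argument of Russo and Zou (2020), applied to each group, gives for the Bayes-optimal predictor
$$\mathbb E\,b(g)^2\le2\tau^2I.\tag{2}$$

Improving on (1) requires both Bayes optimality and an assumption on the noise. To see this, take $y=z=\tau g/\sqrt{\pi_0\pi_1}$. Linear regression has slope $1/2$ and attains (1). If $u$ is instead a centered independent copy of $z$, the Bayes-optimal predictor is this same line, by symmetry. In both cases $I\le H(g)$, which is arbitrarily small for a rare group.

## 4 SLD for the Bayes-Optimal Predictor

Table 1 summarizes the worst cases.

| | Linear regression | Bayes-optimal predictor |
|---|---|---|
| $\mathrm{SLD}(\ell_{\rm res})/\tau$ | $1/(2\sqrt{\pi_0\pi_1})$ | $\max_\Delta S(\Delta)=\sqrt{2L}-\sqrt{\log L}+o(1)$ |
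| $\mathrm{SLD}(\ell_{\rm sq})/\tau^2$ | $1/(4\pi_1)$ | $(2+o(1))L$ |
| $\mathbb E\,b(g)^2/\tau^2$, any groups, leakage at most $I>0$ | $1/4$ | $\rho(1-\rho)$ |

*Table 1: Suprema over populations under $o_{-\mathrm g}$ and Gaussian noise. Here $\pi_1\le1/2$, $L=\log(1/\pi_1)$, limits are as $\pi_1\to0$, and $S$ is defined in (3).*

### 4.1 Effect of Noise on Two Groups

Start in one dimension with unit noise and $y=z=\Delta g$, so that each group is a point mass. The discrepancy is $\Delta$ times the fraction of the variance of $g$ that $x$ leaves unexplained. The discrepancy and the leakage are
$$S(\Delta)=\Delta\int\frac{\phi(s)\phi(s-\Delta)}{\pi_0\phi(s)+\pi_1\phi(s-\Delta)}\,ds,\qquad I_\star(\Delta)=\pi_0\pi_1\int_0^\Delta S(r)\,dr.\tag{3}$$

The leakage increases from $0$ to $H(g)$, while the discrepancy vanishes at both ends. Nearby groups have almost the same target, and distant groups are easy to tell apart.

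A general population can have many modes, many correlated features, and proxies for the group. None of these can produce more discrepancy at the same leakage. Appendix B contains the proof.

**Proposition 1.** *Let $g\in\{0,1\}$. If $I\in\{0,H(g)\}$, then $\mathrm{SLD}(\ell_{\rm res})=0$. Otherwise, let $\Delta$ be the solution of $I_\star(\Delta)=I$. Then*
$$\mathrm{SLD}(\ell_{\rm res})\le\tau S(\Delta).$$
*Every value in $[0,\tau S(\Delta)]$ occurs at leakage $I$, already for $d=1$.*

*Under $o_{-\mathrm g}$ with $\Sigma_u$ invertible, put $v=\Sigma_u\beta/\tau$. Equality holds if and only if*
$$z=(c_0\pm\Delta g)\,v+z_\perp,$$
*where $c_0$ is a constant, $\beta^\top z_\perp=0$, and $z_\perp$ is independent of $g$.*

Maximizing over the leakage gives a bound that depends only on the group sizes and $\tau$. See Appendix C for the proof.

**Corollary 1.** *The function $S$ has exactly one critical point on $(0,\infty)$. The largest possible $\mathrm{SLD}(\ell_{\rm res})$ is $\tau C(\pi_1)$, where $C(\pi_1)=\max_\Delta S(\Delta)$. As $L=\log(1/\pi_1)\to\infty$,*
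$$C(\pi_1)=\sqrt{2L}-\sqrt{\log L}+o(1),\qquad \sup\mathrm{SLD}(\ell_{\rm sq})=(2+o(1))\,\tau^2L.$$

Approximate evaluation of (3) gives $C(1/2)\approx0.93$ and $C(0.01)\approx1.7$. The corresponding worst cases for linear regression are $1$ and about $5$.

The guarantee on residuals does not require fitting the Bayes-optimal predictor. Let $\eta(x)=\mathbb P[g=1\mid x]$, and let $h$ be the least squares fit on any features of $x$ that include $1$ and $\eta$. The normal equations give
$$\mathbb E[(y-h)g]=\mathbb E[(y-h)(g-\eta)]=\mathbb E[y(g-\eta)]=\mathbb E[(y-\hat y)g].$$
So after adding the single feature $\eta(x)$, linear regression also obeys Proposition 1.

### 4.2 Effect of Noise on Many Groups

Now let $y=z\sim\mathcal N(0,r^2)$ with unit noise, and let each value of $z$ be its own group. Then $b(z)=z/(1+r^2)$ and $e^{-2I}=1/(1+r^2)$, so
$$\mathbb E\,b(g)^2=e^{-2I}(1-e^{-2I}).$$
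This increases until $r=1$. Up to that point, no other population or grouping does worse. Appendix D contains the proof.

**Proposition 2.** *For any group variable $g$, discrete or continuous,*
$$\mathbb E\,b(g)^2\le\tau^2\rho(1-\rho),\qquad\rho=\max\{1/2,\,e^{-2I}\}.$$
*Equality is attained for every finite $I$. The right side is also the supremum over populations with finitely many groups and leakage at most $I$.*

This implies both (1) and (2) for the Bayes-optimal predictor. Taking $g=z$ gives a statement about denoising alone: among priors with a given $I(z;x)\le\frac12\log2$, a Gaussian prior maximizes the mean squared bias of the posterior mean.

## 5 Loss Discrepancy Under Mean Shifts

Return to two groups, and replace $z$ by $z+\theta g v$, where $v=\Sigma_u\beta/\tau$. This raises every target in group 1 by $\theta\tau$. Refit the predictor, and let $D(\theta)=b(1)-b(0)$ and $I(\theta)$ be the resulting signed discrepancy and leakage. See Appendix E for the proof of the following.

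**Proposition 3.** *For every population,*
$$D(\theta)=\frac{\tau}{\pi_0\pi_1}I'(\theta),\qquad\lim_{T\to\infty}\int_0^T D(\theta)\,d\theta=\frac{\tau}{\pi_0\pi_1}\big(H(g)-I(0)\big).$$
*If $I(0)<H(g)$, the equivalent separation $I_\star^{-1}(I(\theta))$ is 1-Lipschitz in $\theta$.*

Suppose two groups start with the same distribution and drift apart. The signed area under their discrepancy curve is then $\tau H(g)/(\pi_0\pi_1)$, whatever that distribution is. Its shape only determines at which shifts the discrepancy appears.

## 6 Related Work and Discussion

The closest work is Khani and Liang (2020), whose model and discrepancy notion we use. The shrinkage mechanism also underlies statistical discrimination (Phelps, 1972).

Liu, Simchowitz and Hardt (2019) bound group calibration error by excess risk relative to the group-aware Bayes predictor. Elzayn and Goldin (2026) give an identity linking miscalibration and imbalance, and bound their sum using the mean squared error. Chen et al. (2019) show that an expected conditional covariance between outcome and group is the bias of a proxy-weighted disparity estimate. Our $\pi_1b(1)$ is this covariance. These works do not assume additive noise and do not address the extremal problems solved here. Using $\eta(x)$ as a regressor is the propensity score adjustment of Rosenbaum and Rubin (1983).

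Our proofs draw on several known ideas.

- When $Z=0$, Lemma 1 below reduces to the I–MMSE identity (Guo, Shamai and Verdú, 2005) and its derivative (Payaró and Palomar, 2009; Guo et al., 2011).
- Closing a differential inequality with Cauchy–Schwarz is familiar from the concavity of entropy power (Villani, 2000).
- The proof of Proposition 1 uses a dual certificate in the style of martingale transport (Beiglböck, Henry-Labordère and Penkner, 2013). It is motivated by applying the Gaussian shift inequality (Kuelbs and Li, 1998) to the level sets of $\eta$, once in each group. The new step is the weighting that makes the two bounds jointly tight.
- Matching a channel to a binary Gaussian channel of equal mutual information is standard in coding theory (ten Brink, 2001).

**Limits of the guarantees.** The results concern infinite data, linear targets, and Gaussian noise. They become vacuous when a relevant feature is omitted, since then $\tau=\infty$. A small average residual also does not rule out large errors for individuals within a group.

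## 7 Conclusion and Future Work

We determined the largest residual discrepancy that Gaussian feature noise can induce in a Bayes-optimal predictor, at every level of leakage. Two point masses are extremal for two groups of fixed sizes. A Gaussian continuum of groups is extremal when the grouping is unrestricted.

We did not find the exact answer for three or more groups of prescribed sizes. For squared error, we found only the leading order for a rare group.

## A Reduction to One Noisy Feature

With $v=\Sigma_u\beta/\tau$, define
$$Z=\beta^\top z/\tau,\qquad N=\beta^\top u/\tau,\qquad X=Z+N,\qquad W=[z+u-Xv,\;w].$$
The Gaussian vector $u-Nv$ is uncorrelated with $N$. Hence $N$ is standard normal and independent of $(Z,g,W)$. Observing $x$ is equivalent to observing $(X,W)$.

Let a hat denote conditional expectation given the observation. Then $y-\hat y=\tau(\hat N-N)$. For any bounded function $\delta=\delta(g)$,
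$$\mathbb E[\delta\,b(g)]=\tau\,\mathbb E[\delta\hat N]=\tau\,\mathbb E[N\hat\delta].\tag{4}$$
From now on we take $\tau=1$.

We use Stein's (1981) identity conditionally on $(Z,g,W)$. If $F(s,g,W)$ is continuously differentiable in $s$ and both integrands below are integrable, then
$$\mathbb E[N\,F(X,g,W)]=\mathbb E[\partial_sF(X,g,W)].\tag{5}$$

**Lemma 1.** *Let $\delta=\delta(g)$ be bounded, and let $X_\theta=Z+\theta\delta+N$. Conditioning on $(X_\theta,W)$, put*
$$V=\mathrm{Var}(\delta\mid\cdot),\qquad U=\mathrm{Var}(N\mid\cdot),\qquad K=\mathrm{Cov}(\delta,N\mid\cdot).$$
*Let $B(\theta)=\mathbb E[\delta\hat N]$ and $I(\theta)=I(g;X_\theta,W)$, and assume $I(0)<\infty$. Then $B$ is Lipschitz, and*
$$I'=B=-\mathbb EK,\qquad B'=\mathbb E[V-VU-K^2]\quad\text{for a.e. }\theta.$$

*Proof.* Given $X_\theta=s$ and $W$, the posterior of $(Z,g)$ is its law given $W$, reweighted by $\phi(s-Z-\theta\delta)$. This is an exponential family in $s$ with statistic $Z+\theta\delta=s-N$. Therefore
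$$\partial_s\hat\delta=-K,\qquad\partial_sK=-T,\qquad\text{where }T=\mathbb E[(N-\hat N)^2(\delta-\hat\delta)\mid\cdot].$$
All these quantities have finite moments, because $\delta$ is bounded and $N$ is Gaussian. Applying (5) to $\hat\delta$ and to $\hat\delta K$ gives
$$B=-\mathbb EK,\qquad\mathbb E[\hat N\hat\delta K]=-\mathbb E[K^2+\hat\delta T].\tag{6}$$

Now fix a realization of $(Z,g,W,N)$ and vary $\theta$. Let $\tilde{\mathbb E}$ integrate $(\tilde Z,\tilde\delta)$ against the law of $(Z,\delta)$ given $W$. Put
$$\tilde N=X_\theta-\tilde Z-\theta\tilde\delta,\qquad p_\theta=\tilde{\mathbb E}\,\phi(\tilde N).$$
Then $\hat N=\tilde{\mathbb E}[\tilde N\phi(\tilde N)]/p_\theta$ and $\partial_\theta\tilde N=\delta-\tilde\delta$. Differentiating gives
$$-\partial_\theta\log p_\theta=\delta\hat N-\mathbb E[\delta N\mid\cdot],\qquad\partial_\theta\hat N=\delta-\hat\delta-\delta U+\mathrm{Cov}(N,N\delta\mid\cdot).$$
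Both right sides are bounded in $L^1$ uniformly in $\theta$. By Fubini's theorem we may integrate them in $\theta$ and take expectations. In particular, $B$ is Lipschitz.

We have $I(\theta)=I(g;W)+\mathbb E\log(p^g/p_\theta)$, where $p^g$ is the density of $X_\theta$ given $(g,W)$, evaluated at $X_\theta$. This value does not depend on $\theta$. Since $\mathbb E[\delta N]=0$, we get $I'=B$.

Finally, $\mathrm{Cov}(N,N\delta\mid\cdot)=\hat\delta U+\hat NK+T$. Hence
$$B'=\mathbb EV-\mathbb E[(\hat\delta^2+V)U]+\mathbb E[\hat\delta^2U+\hat\delta\hat NK+\hat\delta T].$$
Substituting (6) finishes the proof. ∎

## B Proposition 1

Let $\eta=\mathbb P[g=1\mid X,W]$ and $J=\mathbb E[N\eta]$. By (4) and (5),
$$J=\pi_0\pi_1\big(b(1)-b(0)\big)=\mathbb E[\partial_s\eta].$$
If $I=0$, then $\eta$ is constant. If $I=H(g)$, then $\eta=g$. In both cases $J=0$. Replacing $(Z,N)$ by $(-Z,-N)$ changes the sign of $J$ and preserves $I$, so it suffices to bound $J$ from above.

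Fix $\Delta>0$. In the reference population, $Z=\Delta g$ and $W$ is constant. Its posterior is $\eta=t(X)$, where
$$t(s)=\frac{\pi_1\phi(s-\Delta)}{\pi_0\phi(s)+\pi_1\phi(s-\Delta)},\qquad t'=\Delta t(1-t).$$
Its value of $J$ is $J_\star(\Delta)=\mathbb E\,t'(X)=\pi_0\pi_1S(\Delta)$. Lemma 1, with $Z=0$ and $\delta=g$, shows that its leakage is $I_\star(\Delta)$. This tends to $H(g)$ as $\Delta\to\infty$, by Fano's inequality.

We construct a function whose expectation is $J+\lambda H(g\mid x)$ in every population, and which the reference population maximizes pointwise.

**Step 1: a weight between zero and one.** Let $q=\phi t$, so that $q'=q\,(\Delta(1-t)-s)$. Define
$$c=\frac{\int s\,t(s)q(s)\,ds}{\int q(s)\,ds},\qquad\gamma(s)=\frac1{q(s)}\int_{-\infty}^s\big(c-r\,t(r)\big)q(r)\,dr.$$
We have $c>0$, because $\int s\,t^2\phi=\int(t^2)'\phi>0$.

Both $\gamma q$ and $(1-\gamma)q$ vanish at $\pm\infty$, and
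$$(\gamma q)'=q\,(c-st),\qquad\big((1-\gamma)q\big)'=q\,\big((\Delta-s)(1-t)-c\big).$$
The function $st(s)$ is nonpositive for $s\le0$ and increases strictly to infinity on $s\ge0$. The function $(\Delta-s)(1-t(s))$ decreases strictly from infinity to zero on $s\le\Delta$ and is negative afterward. Each derivative is therefore first positive and then negative. It follows that $0<\gamma<1$.

Set $\kappa(s)=s-\Delta\gamma(s)$ and $\lambda=1/\Delta-c$. From $\gamma'=c-st+\gamma s-\Delta\gamma(1-t)$ we obtain
$$\kappa'-\lambda\Delta=\Delta\big(s(1-\gamma)-(1-t)\kappa\big).\tag{7}$$

**Step 2: a pointwise inequality.** Define $L_1=-\log t$ and $L_0=-\log(1-t)$, and
$$\psi_1(s)=-\int_s^\infty\Delta\gamma(1-t),\qquad\psi_0(s)=\int_{-\infty}^s\Delta(1-\gamma)t.$$
For $j\in\{0,1\}$ we have $L_j'=-\Delta(j-t)$. Step 1 gives $\psi_j'>0$ and $|\psi_j|\le L_j$. Put
$$\Psi_j(n,s)=n\,\psi_j(s)+\kappa(s)\big(j-t(s)\big)+\lambda L_j(s).$$
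Then
$$\partial_s\Psi_j=n\psi_j'+(\kappa'-\lambda\Delta)(j-t)-\Delta\kappa t(1-t).$$
By (7), the last two terms sum to $-s\Delta(1-\gamma)t$ when $j=0$, and to $(\Delta-s)\Delta\gamma(1-t)$ when $j=1$. Thus
$$\partial_s\Psi_j(n,s)=(n+\Delta j-s)\,\psi_j'(s).$$
Consequently,
$$\Psi_j(n,s)\le\Psi_j(n,n+\Delta j),\quad\text{with equality only at }s=n+\Delta j.\tag{8}$$
Every term of $\Psi_1$ tends to zero at $s=+\infty$, and every term of $\Psi_0$ tends to zero at $s=-\infty$. With these limiting values, (8) also holds at those two endpoints.

**Step 3: the expectation.** In an arbitrary population, let $R=t^{-1}(\eta)\in[-\infty,\infty]$. Almost surely, $R>-\infty$ when $g=1$ and $R<\infty$ when $g=0$. We evaluate the three terms of $\mathbb E\,\Psi_g(N,R)$.

The last term is $\lambda H(g\mid x)$. Also $L_g(R)$ is square integrable, since $\eta\log^2\eta+(1-\eta)\log^2(1-\eta)$ is bounded. Hence $\psi_g(R)$ is square integrable too.

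The middle term is integrable because $|\kappa|\,t(1-t)$ is bounded. Its expectation is zero because $\mathbb E[g-\eta\mid X,W]=0$.

For the first term, apply (5) to $F(s,g,W)=\psi_g(t^{-1}(\eta(s,W)))$. Where $W$ determines $g$, both $F$ and $\partial_s\eta$ vanish. Elsewhere $\eta(\cdot,W)$ is smooth with values in $(0,1)$, and
$$\partial_sF=\partial_s\eta\cdot\left[\frac{g\,\gamma(R)}{\eta}+\frac{(1-g)(1-\gamma(R))}{1-\eta}\right].$$
The bracket is nonnegative and has conditional mean one given $(X,W)$. So $\partial_sF$ is integrable, and $\mathbb E[N\psi_g(R)]=\mathbb E[\partial_s\eta]=J$. Altogether,
$$\mathbb E\,\Psi_g(N,R)=J+\lambda\big(H(g)-I\big).$$

In the reference population, $R=N+\Delta g$. The law of $(N,g)$ is the same in both populations. Taking expectations in (8) therefore gives
$$J-\lambda I\le J_\star(\Delta)-\lambda I_\star(\Delta),\tag{9}$$
with equality if and only if $R=N+\Delta g$ almost surely. Choosing $\Delta$ with $I_\star(\Delta)=I$ proves the bound.

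**Step 4: equality.** Suppose $R=N+\Delta g$, that is, $X-R(X,W)=Z-\Delta g$. Given $(Z,g,W)$, the variable $X$ has a positive density and $R(\cdot,W)$ is continuous. So $s-R(s,W)=Z-\Delta g$ for all $s$. In particular, $Z-\Delta g=f(W)$ for $f=-R(0,\cdot)$.

Under $o_{-\mathrm g}$, we have $W=z_\perp+(u-Nv)$ with $z_\perp=z-Zv$. If $\Sigma_u$ is invertible, all conditional laws of $W$ given $(z,g)$ are equivalent to Lebesgue measure on $\beta^\perp$. Hence $f$ is almost everywhere a constant $c_0$, and $Z=c_0+\Delta g$.

Bayes' rule now gives
$$\operatorname{logit}\eta=\operatorname{logit}\mathbb P[g=1\mid W]+\Delta(X-c_0)-\Delta^2/2.$$
Comparing with $\eta=t(X-c_0)$ shows that $W$ is independent of $g$. Dividing characteristic functions by that of $u-Nv$ shows that $z_\perp$ is independent of $g$.

Conversely, for a population of the stated form, $W$ is independent of $(g,X)$. It thus has the leakage and discrepancy of the reference population.

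**Step 5: intermediate values.** For $\sigma\ge1$, let $Z\mid g\sim\mathcal N(\sigma\Delta g,\sigma^2-1)$. Then $(g,X/\sigma)$ has the reference law. Hence $I=I_\star(\Delta)$ and $J=\mathbb E[\partial_s\eta]=J_\star(\Delta)/\sigma$, which covers all positive values.

For the value zero, let $Z\mid g\sim\mathcal N(0,r^2g)$. Symmetry gives $J=0$, and the leakage moves continuously from $0$ to $H(g)$ as $r$ runs over $[0,\infty)$. ∎

## C Corollary 1

**The critical point.** The function $S$ is smooth and positive. By the inequality of arithmetic and geometric means, $S(\Delta)\le\Delta e^{-\Delta^2/8}/(2\sqrt{\pi_0\pi_1})$. So $S$ attains its maximum.

Apply (9) to the reference population with separation $\Delta'$. By Step 4, the function $J_\star(\Delta')-\lambda I_\star(\Delta')$ has its unique maximum at $\Delta'=\Delta$. Thus $J_\star'(\Delta)=\lambda I_\star'(\Delta)$. At any critical point of $S$ we therefore have $\lambda=0$, and that point is the unique maximizer. Proposition 1 identifies the maximum as the worst case.

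**Rare groups.** Put $a=\sqrt{2\log(\pi_0/\pi_1)}$ and $r=\sqrt{2\log a}$. Let $E$ be a standard logistic variable independent of $N$, and let $Q$ be the normal tail function. Then
$$\pi_0S(\Delta)=\Delta\,\mathbb E[1-t(\Delta+N)]=\Delta\,\mathbb P[N+E/\Delta<\xi],\qquad\xi=\frac{a^2-\Delta^2}{2\Delta}.$$

At $\Delta=a-r$ we have $\xi\ge r$. The complementary probability is at most $Q(r-a^{-1/2})+e^{-\Delta/\sqrt a}=o(1/a)$. Hence $\pi_0C\ge a-r-o(1)$.

For the upper bound, fix $\epsilon\in(0,1)$ and let $a$ be large.

- If $\Delta\le a-r+\epsilon$, then $\pi_0S\le a-r+\epsilon$.
- If $a-r+\epsilon\le\Delta\le a+r$, then $\xi\le r-\epsilon/2$. The complementary probability is at least $Q(r-\epsilon/2)/2$, which has order $e^{\epsilon r/2}/(ar)$. So $\pi_0S\le\Delta-2r\le a-r$.
- If $\Delta=a+k$ with $k\ge r$, then $\xi\le-k/2$. Chebyshev's inequality gives $\pi_0S\le8(a+k)/k^2=o(a)$.

Since $\pi_1a\to0$, we conclude that $C=a-r+o(1)=\sqrt{2L}-\sqrt{\log L}+o(1)$.

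**Squared error.** The overall mean squared error is at most $1$, so that of group 0 is at most $1/\pi_0$. In the worst reference population, the mean squared error of group 1 is at least $b(1)^2=(\pi_0C)^2=(2+o(1))L$.

In any population, Jensen's inequality gives, for $0<\nu<1$,
$$\exp\Big(\tfrac\nu2\,\mathbb E[\hat N^2\mid g=1]\Big)\le\frac{\mathbb E\,e^{\nu N^2/2}}{\pi_1}=\frac1{\pi_1\sqrt{1-\nu}}.$$
Taking $\nu=1-1/L$ gives $\mathbb E[\hat N^2\mid g=1]\le(2+o(1))L$. Since $\mathbb E[N^2\mid g=1]=1$, the triangle inequality gives the same bound for $\hat N-N$. ∎

**The linear entry in Table 1.** The residual of linear regression is $e(z)-\hat\beta^\top u$ for an affine function $e$. Inequality (1), with $z$ as the group variable, gives $\mathbb E\,e(z)^2\le1/4$. The noise term contributes equally to both groups, so $\mathrm{SLD}(\ell_{\rm sq})\le1/(4\pi_1)$. Equality holds for $d=1$, with $z=0$ in group 0 and $z=\pm\pi_1^{-1/2}$ equally likely in group 1.

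## D Proposition 2

By (1), we may assume $I<\infty$. Take a bounded $\delta(g)$ with $\mathbb E\delta^2=1$, and use the notation of Lemma 1. By (4), the supremum of $B(0)$ over such $\delta$ is $(\mathbb E\,b(g)^2)^{1/2}$. It therefore suffices to show $B(0)^2\le\rho(1-\rho)$ when $B(0)>0$.

Shifting the groups backward along $\delta$ lowers the leakage at rate $B$. We bound how fast this rate can fall, which forces the initial leakage to be large.

**A differential inequality.** Let $\mu=\mathbb EV=1-\mathbb E\hat\delta^2$. Since $N$ is independent of $\delta$,
$$B^2=\Big(\mathbb E\big[N(\hat\delta-(1-\mu)\delta)\big]\Big)^2\le\mathbb E\big(\hat\delta-(1-\mu)\delta\big)^2=\mu(1-\mu).$$
So $|B|\le1/2$ and $\mu\le r(B)$, where
$$r(B)=\tfrac12\big(1+\sqrt{1-4B^2}\big),\qquad B^2=r(1-r).$$
Cauchy–Schwarz gives $VU\ge K^2$ and $\mathbb EK^2\ge B^2$. Lemma 1 then yields
$$B'\le\mu-2B^2\le r(B)\big(2r(B)-1\big).$$

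Define $G(B)=-\frac12\log r(B)$. On $[0,1/2)$ its derivative is $B/(r(2r-1))$. Hence, for almost every $\theta$ with $0<B(\theta)<1/2$,
$$\frac{d}{d\theta}G(B(\theta))\le B(\theta)=I'(\theta).\tag{10}$$

**Integration.** Fix $0<\epsilon<B_1<B(0)$. Since $I(\theta)\ge0$ and $I'=B$, the function $B$ cannot stay above $\epsilon$ on all of $(-\infty,0]$. Let $\theta_0$ be the last negative time at which $B=\epsilon$. Let $\theta_1\in(\theta_0,0)$ be the first later time at which $B=B_1$.

The leakage increases on $[\theta_0,0]$, and $B\in[\epsilon,B_1]$ on $[\theta_0,\theta_1]$. By (10),
$$I(0)\ge I(\theta_1)-I(\theta_0)\ge G(B_1)-G(\epsilon).$$
Letting $\epsilon\downarrow0$ and $B_1\uparrow B(0)$ gives $r(B(0))\ge e^{-2I}$. Also $r\ge1/2$, so $r(B(0))\ge\rho$. Since $r(1-r)$ decreases on $[1/2,1]$, we get $B(0)^2\le\rho(1-\rho)$.

**Sharpness.** Take $d=2$, identity noise covariance, $y=z_1$, $z\sim\mathcal N(0,\operatorname{diag}(r_1^2,r_2^2))$, and $g=z$. Then
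$$\mathbb E\,b(g)^2=\frac{r_1^2}{(1+r_1^2)^2},\qquad e^{2I}=(1+r_1^2)(1+r_2^2).$$
Equality holds with $r_1\le1$ and $r_2=0$ when $I\le\frac12\log2$, and with $r_1=1$ for larger $I$.

For finitely many groups, keep this law of $z$. Let $g_k$ be the cell containing $z$ in an increasing sequence of finite partitions that generates the Borel sets. Data processing gives $I(g_k;x)\le I$. The group residual $\mathbb E[b(z)\mid g_k]$ converges to $b(z)$ in $L^2$ by martingale convergence. ∎

## E Proposition 3

The shift replaces $Z$ by $Z+\theta g$ and leaves $W$ unchanged. Lemma 1 with $\delta=g$, together with (4), gives $I'=\pi_0\pi_1D$.

As $\theta\to\infty$, thresholding $X_\theta$ at $\theta/2$ recovers $g$ with vanishing error. Fano's inequality gives $I(\theta)\to H(g)$, which proves the integral formula.

The Gaussian density is positive, so $I(\theta)=H(g)$ exactly when $W$ determines $g$. This condition does not depend on $\theta$. If $I(0)<H(g)$, then $\Delta(\theta)=I_\star^{-1}(I(\theta))$ is therefore finite and continuous.

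Wherever $\Delta(\theta)>0$, Proposition 1 gives
$$|I'(\theta)|\le\pi_0\pi_1S(\Delta(\theta))=I_\star'(\Delta(\theta)),$$
so $|\Delta'(\theta)|\le1$. A continuous nonnegative function with this bound on the set where it is positive is 1-Lipschitz. ∎
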